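\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oQ}{\overline{Q}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf On the Heavy-Traffic Optimality Gap of Weighted MaxWeight Scheduling in Input-Queued Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
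With a single bottleneck, the weights of MaxWeight scheduling can be tuned to make a linear holding cost nearly optimal in heavy traffic. We determine what tuning can achieve in an $n\times n$ input-queued switch with all ports saturated, bounded independent arrivals at every queue, and weights that do not depend on the load. Up to logarithmic factors, the worst-case ratio to the optimal heavy-traffic cost is $n^2$ when the weights equal the costs, and $n$ for the best weights. Both lower bounds hold under uniform Bernoulli traffic, with two cost values whose ratio is a large fixed power of $n$. If the costs are symmetric and satisfy the triangle inequality, then weights depending only on the costs achieve the ratio $O(\log^2 n)$.
\end{abstract}

\section{Introduction}

The flows that share an input-queued switch (IQS) in a data center can differ greatly in their sensitivity to delay. MaxWeight scheduling \cite{TE,MAW} is throughput optimal, and it remains so when each queue length (QL) is multiplied by a positive weight. These weights are the natural way to express delay costs. Under complete resource pooling they are also sufficient: MaxWeight asymptotically minimizes the associated quadratic cost \cite{Stolyar}, and suitable weights come arbitrarily close to minimizing a given linear cost \cite[\S 9]{DaiLin}.

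An $n\times n$ switch with all ports saturated does not have complete resource pooling. For this case, Maguluri and Srikant \cite{MS} used the drift method \cite{ES} to show that unweighted MaxWeight is within a factor of two of the minimum total QL in heavy traffic, for every $n$. Lu, Maguluri, Squillante and Suk \cite{LMSS} considered a general cost vector $c$ and took the weights equal to $c$. They computed the heavy-traffic cost and showed that it has the optimal order $1/\epsilon$ at load $1-\epsilon$. This leaves open how far the coefficient of $1/\epsilon$ is from optimal, and whether other weights can close the gap.

We answer both questions up to logarithmic factors. Throughout, all ports are saturated, every queue has bounded independent arrivals at a positive rate, and $\epsilon\downarrow0$ with $n$, the costs and the weights held fixed. Theorems \ref{thm:general}--\ref{thm:lower} and Remark \ref{rem:line} give the following bounds on the worst-case ratio of the MaxWeight cost to the optimal cost over all policies. We call the costs \emph{metric} if they are symmetric and satisfy the triangle inequality.

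\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & arbitrary costs & metric costs\\ \hline
weights equal to costs & $\Omega(n^2/\log^3 n)$ and $O(n^2\log n\log\log n)$ & $\Omega(n/\log^3 n)$\\
best weights & $\Omega(n/\log^4 n)$ and $O(n\log n\log\log n)$ & $O(\log^2 n)$
\end{tabular}
\end{center}

Thus the costs themselves can be a poor choice of weights, and for metric costs a better choice is nearly optimal. In general, however, every member of the weighted MaxWeight family can be almost a factor $n$ from optimal. The weights in our upper bounds need no knowledge of the traffic. The lower bounds hold under uniform Bernoulli traffic, and those for arbitrary costs use a cost ratio that is a large fixed power of $n$.

The main result is the lower bound for all weights. The drift method with polynomial test functions determines only certain linear combinations of the mean QLs \cite{HM}, and for general weights the cost is not one of them. We argue instead from the timing of unused service. In our example, small queues force the weights to grow geometrically along long paths of queues. Such weights insulate the ends of the paths from one another, so that they idle at nearly unrelated times. This is impossible, because an input port and an output port always lose service together.

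Among related results, Lu et al.\ \cite{LMSSW} study optimal policies for linear costs in the $2\times2$ switch and show that they differ from MaxWeight. Liu, Tan and Xu \cite{LTX} show that MaxWeight can be suboptimal over finite horizons for asymmetric sets of schedules. Work on scaling in $n$, such as \cite{SWZ,AW}, concerns the unweighted total QL. To our knowledge, no gap growing with $n$ was known for the best weights in a switch.

In \S\ref{sec:model} we define the model, and in \S\ref{sec:analysis} we state and prove the theorems. Two supporting propositions are proved in the Appendix.

\section{Model and Formulation}\label{sec:model}

Let $n\ge3$, and let $\cV$ be the set of $2n$ ports. We regard queue $e=(i,j)$ as the edge joining input $i$ and output $j$ in the complete bipartite graph on $\cV$. For $H\subset\cV$, let $\partial H$ be the set of edges with exactly one endpoint in $H$. For a vector $x$ and an index set $I$, write $x(I)=\sum_{k\in I}x_k$.

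Let $\cP$ be the set of permutation matrices and $\cF$ the set of doubly stochastic matrices. In slot $t$, a policy selects a schedule $S(t)\in\cP$. It may use the entire past and independent randomization. The QLs evolve as
\begin{equation}\label{eq:dyn}
Q(t+1)=\big(Q(t)+A(t)-S(t)\big)^+=Q(t)+A(t)-S(t)+U(t),
\end{equation}
where $A(t)$ counts arrivals and $U(t)\in\{0,1\}^{n^2}$ is the unused service.

As in \cite{LMSS}, a \emph{traffic family} is indexed by $\epsilon\in(0,1)$. The $A_e(t)$ are independent nonnegative integer random variables, identically distributed over time and bounded uniformly in $\epsilon$. Their means are $\lambda=(1-\epsilon)\nu$, where $\nu\in\cF$ has positive entries, and their variances converge to $\sigma_e^2$ as $\epsilon\downarrow0$. \emph{Uniform Bernoulli traffic} is the case of Bernoulli arrivals with $\nu_e=1/n$.

Put $\chi_v=1$ for inputs and $\chi_v=-1$ for outputs, and define
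\[
(Bx)_v=\chi_v\sum_{e\ni v}x_e,\qquad \Sigma=B\,\mathrm{diag}(\sigma^2)\,B^T .
\]
The range of $B$ is the space $\cZ$ of vectors in $\R^{\cV}$ with sum zero, and $Bx=\chi$ for every $x\in\cF$. For a positive vector $w\in\R^{n^2}$, let $\langle x,y\rangle_w=\sum_e w_ex_ey_e$, with norm $\|\cdot\|_w$. Inner products and norms without a subscript are Euclidean.

\begin{algorithm}
\caption{$w$-Weighted MaxWeight Scheduling}
Fix $w>0$. In slot $t$, choose $S(t)$ uniformly among the maximizers of $\langle Q(t),s\rangle_w$ over $s\in\cP$.
\end{algorithm}

It is standard that the resulting chain has a unique stationary distribution, with finite moments. Let $\oQ^{\,w}$ have this distribution. For a cost vector $c>0$, define
\[
J(w;c)=\liminf_{\epsilon\downarrow0}\epsilon\,\E\langle c,\oQ^{\,w}\rangle,
\qquad
J^*(c)=\liminf_{\epsilon\downarrow0}\ \epsilon\,\inf_{\pi}\ \limsup_{N\to\infty}\frac1N\sum_{t<N}\E\langle c,Q^\pi(t)\rangle ,
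\]
where $\pi$ ranges over all policies and $Q^\pi(0)=0$. The rule of \cite{LMSS} has cost $J(c;c)$. Every upper bound that we prove on $J$ or $J^*$ also holds for the upper limit in $\epsilon$. The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Heavy Traffic Analysis}\label{sec:analysis}

We begin with a lower bound for all policies and an electrical formula for MaxWeight. Comparing the two leads to good weights. We then show that, in the worst case, no weights do substantially better.

\subsection{Universal Lower Bound}

\begin{proposition}\label{prop:cut}
For every traffic family and $c>0$, there is a vector $m\ge0$ such that $\langle c,m\rangle\le J^*(c)$ and
\begin{equation}\label{eq:cut}
\sigma^2(\partial H)\le 8\pi\,|H|\,m(\partial H)\qquad\text{for all }H\subset\cV .
\end{equation}
\end{proposition}

\begin{proof}
For each $\epsilon$, take a policy whose average cost is within $1$ of the infimum. Let $m^\epsilon$ be a limit point of $N^{-1}\sum_{t<N}\E Q(t)$. The average cost is finite and a queue decreases by at most one per slot, so $\E Q(N)=o(N)$. By \eqref{eq:dyn}, the expected unused service of each port in the first $N$ slots is therefore $\epsilon N+o(N)$.

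Let $Z(t)=(BQ(t))(H)$. Edges inside $H$ cancel, so $|Z(t)|\le Q(t)(\partial H)$. Over $K$ slots, \eqref{eq:dyn} gives
\[
\Big|\sum_{u=t}^{t+K-1}\big(B(A(u)-\lambda)\big)(H)\Big|
\le |Z(t)|+|Z(t+K)|+\epsilon K|H|+\sum_{u=t}^{t+K-1}\sum_{v\in H}\sum_{e\ni v}U_e(u).
\]
Averaging over $t$ shows that the mean of the left side is at most $2m^\epsilon(\partial H)+2\epsilon K|H|$.

The value $J^*(c)$ is finite by Proposition \ref{prop:formula} below. Choose a sequence $\epsilon\downarrow0$ that attains it and along which $\epsilon m^\epsilon\to m$. With $K=\lceil s/\epsilon^2\rceil$, the central limit theorem and uniform integrability yield
\[
\sqrt{2s\,\sigma^2(\partial H)/\pi}\le 2m(\partial H)+2s|H|\qquad\text{for all }s>0 .
\]
Optimizing over $s$ gives \eqref{eq:cut}.
\end{proof}

\subsection{State Space Collapse and Weighted Sums of Queue Lengths}

Define
\[
\cS_w=\{q:\ w_{ij}q_{ij}=p_i+p_j\text{ for some }p\in\R^{\cV}\},\qquad \cK_w=\cS_w\cap\R_+^{n^2},
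\]
where $i$ ranges over inputs and $j$ over outputs. The space $\cS_w$ is the $w$-orthogonal complement of $\ker B$, so $B$ maps it bijectively onto $\cZ$. Let $\Pi$ be the $w$-orthogonal projection onto $\cS_w$.

For $q\in\cK_w$, we make $p$ unique by requiring that its minimum over the inputs equal its minimum over the outputs. Then $p\ge0$, and we call $p_v$ the \emph{price} of port $v$. We use the following result from \cite{LMSS}.

\begin{proposition}[{\cite[Prop.~III.2]{LMSS}}]\label{prop:ssc}
For every traffic family and $w>0$, each moment of the distance from $\oQ^{\,w}$ to $\cK_w$ remains bounded as $\epsilon\downarrow0$.
\end{proposition}

Let $R_e(w)$ be the effective resistance between the endpoints of $e=(i,j)$ when each edge $e'$ has resistance $w_{e'}\in(0,\infty]$. By the Thomson and Dirichlet principles,
\begin{equation}\label{eq:res}
R_e(w)=\min\big\{\|y\|_w^2: By=B\one_{\{e\}}\big\}
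=\sup_{\phi\in\R^{\cV}}\Big\{2(\phi_i-\phi_j)-\sum_{(k,l)}\frac{(\phi_k-\phi_l)^2}{w_{kl}}\Big\}.
\end{equation}

The next formula is an electrical form of \cite[Thm.~III.1]{LMSS} and \cite[Thm.~1]{HM}. We include its proof to fix the normalization, since the display in the arXiv version of \cite{LMSS} has an extra factor $c_e$ in each term.

\begin{proposition}\label{prop:formula}
For every traffic family, $w>0$ and $x\in\cF$,
\begin{equation}\label{eq:formula}
\lim_{\epsilon\downarrow0}\epsilon\,\E\sum_e x_ew_e\oQ^{\,w}_e=\frac12\sum_e\sigma_e^2R_e(w).
\end{equation}
In particular, $J(c;c)=\frac n2\sum_e\sigma_e^2R_e(c)$.
\end{proposition}

\begin{proof}
Let $Q$ and $Q^+$ be consecutive states in stationarity. Since $\Pi S=\Pi\nu=\Pi x$, we have $\Pi Q^+-\Pi U=\Pi Q+\Pi(A-\nu)$. Taking expected squared norms gives
\[
2\epsilon\,\E\langle\Pi Q,x\rangle_w=\E\|\Pi(A-\nu)\|_w^2-\E\|\Pi U\|_w^2+2\E\langle\Pi Q^+,U\rangle_w .
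\]
Now $\E\sum_eU_e=n\epsilon$ and $\langle Q^+,U\rangle_w=0$. Hence Proposition \ref{prop:ssc} and the Cauchy--Schwarz inequality show that the last two terms tend to zero. Proposition \ref{prop:ssc} also lets us replace $\Pi Q$ by $Q$ on the left. The remaining term tends to $\sum_e\sigma_e^2\|\Pi\one_{\{e\}}\|_w^2$, which equals $\sum_e\sigma_e^2R_e(w)$ by \eqref{eq:res}. For the last assertion, take $x_e=1/n$.
\end{proof}

\subsection{Choice of Weights}

If $x\in\cF$ is positive and $w=c/x$ entrywise, then the left side of \eqref{eq:formula} is exactly $J(w;c)$. Up to scale, the rule of \cite{LMSS} corresponds to constant $x$. We choose $x$ by averaging over trees. The convexity used below is familiar from the design of resistor networks \cite{GBS}.

\begin{lemma}\label{lem:average}
Let $y\ge0$ be a random matrix whose row and column sums are at most one. There is $w>0$, determined by $c$ and $\E y$, such that for every traffic family
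\[
J(w;c)\le\E\sum_e\sigma_e^2R_e(c/y).
\]
\end{lemma}

\begin{proof}
Increase $\E y$ to a doubly stochastic matrix, and average the result with the constant matrix $1/n$. This gives a positive $x\in\cF$ with $x\ge\frac12\E y$. By the second expression in \eqref{eq:res}, $R_e$ is convex, nonincreasing and homogeneous of degree $-1$ in the conductances. Hence $R_e(c/x)\le2\E R_e(c/y)$. Apply \eqref{eq:formula} with $w=c/x$.
\end{proof}

\begin{theorem}\label{thm:general}
For every $c>0$ there is $w>0$, depending only on $c$, such that for every traffic family
\[
J(w;c)\le Cn\log n\log\log n\;J^*(c).
\]
Moreover, for every traffic family, $J(c;c)\le Cn^2\log n\log\log n\;J^*(c)$.
\end{theorem}

\begin{proof}
Regard $c$ as edge lengths. For a spanning tree $T$, let $d_T(e)$ be the length of the tree path between the endpoints of $e$. The theorem of Abraham and Neiman \cite{AN}, in the distributional form given by the minimax argument of \cite{AKPW}, provides a random spanning tree such that
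\[
\E\, d_T(e)\le C\log n\log\log n\;c_e\qquad\text{for every edge }e .
\]
For $e\in T$, let $H_e$ be the smaller component of $T-e$, so that $|H_e|\le n$. An edge $e'$ lies in $\partial H_e$ exactly when its tree path uses $e$. With $m$ from Proposition \ref{prop:cut},
\begin{equation}\label{eq:treecost}
\E\sum_{e\in T}c_e\frac{\sigma^2(\partial H_e)}{|H_e|}
\le8\pi\,\E\sum_{e'}m_{e'}d_T(e')\le C\log n\log\log n\;J^*(c).
\end{equation}

Set $y_e=|H_e|/(2n)$ on $T$ and $y_e=0$ elsewhere. For a tree edge $e\ni v$, the number $|H_e|$ is at most the size of the component of $T-e$ that does not contain $v$. These components are disjoint, so the row and column sums of $y$ are at most one. Resistances add along tree paths, and therefore
\[
\sum_{e'}\sigma_{e'}^2R_{e'}(c/y)=2n\sum_{e\in T}c_e\frac{\sigma^2(\partial H_e)}{|H_e|}.
\]
Lemma \ref{lem:average} and \eqref{eq:treecost} prove the first claim. For the second, $R_e(c)\le d_T(e)$ gives $J(c;c)\le\frac n2\sum_{e\in T}c_e\sigma^2(\partial H_e)$. Now use $|H_e|\le n$ and \eqref{eq:treecost}.
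\end{proof}

Next identify input $i$ and output $i$ with a common site $i\in[n]=\{1,\dots,n\}$. The costs $c>0$ are metric if $c_{ij}=c_{ji}$ and $c_{ij}\le c_{ik}+c_{kj}$ for all $i,j,k$, not necessarily distinct. Examples are a constant plus a distance, and $c_{ij}=\max(a_i,a_j)$ for site priorities $a_i>0$.

\begin{theorem}\label{thm:metric}
For metric costs $c$ there is $w>0$, depending only on $c$, such that $J(w;c)\le C\log^2n\;J^*(c)$ for every traffic family.
\end{theorem}

\begin{proof}
By \cite{FRT}, there is a random ultrametric $d$ on $[n]$ with $d(i,j)\ge c_{ij}$ and $\E\, d(i,j)\le C\log n\;c_{ij}$ for $i\ne j$. Represent $d$ by a binary hierarchy of subsets of $[n]$ with monotone heights $h$. Singletons have height zero, and $d(i,j)=h(P_{ij})$, where $P_{ij}$ is the smallest set containing $i$ and $j$. For a set $G$ with parent $P$, put $\ell_G=h(P)-h(G)$. Let $\sum^{ij}$ denote a sum over the sets that contain exactly one of $i,j$. Then $\sum^{ij}\ell_G=2d(i,j)$.

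Let $\beta=1+\ln n$ and $y_{ij}=1/(\beta|P_{ij}|)$, a rule similar to the link distribution in \cite{Kleinberg}. Since $(|P|-|G|)/|P|\le\ln(|P|/|G|)$, the row and column sums of $y$ are at most one. We claim that
\begin{equation}\label{eq:hier}
R_{ij}(c/y)\le\frac\beta2\Big(c_{ii}+c_{jj}+{\textstyle\sum^{ij}}\frac{\ell_G}{|G|}\Big).
\end{equation}
For $i=j$, use the edge $(i,i)$. For $i\ne j$, let $\mu_G$ be the uniform distribution on the $2|G|$ ports of $G$. If $G,G'$ are the children of $P$, then a unit flow spread evenly over the $2|G||G'|$ edges between them carries $\mu_G$ to $\mu_{G'}$. Its energy is at most
\[
\tfrac\beta2\,h(P)\big(1/|G|+1/|G'|\big).
\]
Multiplied by $|G'|/|P|$, the same flow carries $\mu_G$ to $\mu_P$, with energy at most
\[
\tfrac\beta2\,h(P)\big(1/|G|-1/|P|\big).
\]
Send a unit from input $i$ to $\mu_{\{i\}}$, at energy $\beta c_{ii}/4$. Move it up the hierarchy to a child of $P_{ij}$, across to the other child, and down to output $j$. These steps use disjoint sets of edges, so their energies add. Summation by parts gives \eqref{eq:hier}.

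Apply \eqref{eq:cut} to single ports and to the ports of each $G$. Since $c_{ii},c_{jj}\le2c_{ij}$, we obtain
\[
\sum_{ij}\sigma_{ij}^2R_{ij}(c/y)\le16\pi\beta\sum_{ij}m_{ij}\big(c_{ij}+d(i,j)\big).
\]
Take expectations and use Lemma \ref{lem:average}.
\end{proof}

\begin{remark}\label{rem:line}
Retuning matters even for metric costs. Take $c_{ij}=1+|i-j|$ and uniform Bernoulli traffic. The total conductance at a port is at most $2\beta$, so $R_e(c)\ge1/(2\beta)$ and $J(c;c)\ge n^2/(C\log n)$. On the other hand, bisect $[n]$ repeatedly into intervals, with $h(P)=|P|$ for $|P|>1$. Then \eqref{eq:hier} and Lemma \ref{lem:average} give weights with $J^*(c)\le J(w;c)\le Cn\log^2n$.
\end{remark}

\subsection{Lower Bound for All Weights}

For the rest of this section, the traffic is uniform Bernoulli and $n$ is large. All asymptotic statements in $n$ are uniform in $w$.

We first construct a spanning tree $T$. Fix an odd integer $L\in[n/101,n/100]$. Start with one edge, and attach to each of its endpoints eight paths of $L$ edges, otherwise disjoint. This \emph{skeleton} has $8L+1$ inputs and $8L+1$ outputs. Eight of its paths end at outputs. Attach the remaining inputs to these eight ends as leaves, as evenly as possible. Attach the remaining outputs to the other eight ends in the same way.

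Write any one of the sixteen paths as $v_0,v_1,\dots,v_L$, with $v_0$ on the central edge. Its \emph{star} is the set of leaves attached to $v_L$. Its \emph{leg} consists of $v_1,\dots,v_L$ and the star. A star has between $0.11n$ and $0.12n$ ports, all of one type, and a leg has at most $n/6$ ports. Set
\begin{equation}\label{eq:costs}
\delta=n^{-1100},\qquad c_e=1\ \ (e\in T),\qquad c_e=n^3/\delta\ \ (e\notin T).
\end{equation}

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, under uniform Bernoulli traffic and the costs \eqref{eq:costs},
\[
J^*(c)\le Cn\log^3n,\qquad \inf_{w>0}J(w;c)\ge\frac{n^2}{C\log n},\qquad J(c;c)\ge\frac{n^3}{C}.
\]
\end{theorem}

The first inequality follows from the next proposition, which is proved in the Appendix.

\begin{proposition}\label{prop:tree}
Under uniform Bernoulli traffic, for every spanning tree $T$ there are policies, indexed by $\epsilon$ and started empty, for which
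\[
\limsup_{\epsilon\downarrow0}\ \sup_t\ \epsilon\big(\E Q_e(t)^2\big)^{1/2}\le
\begin{cases}C\log^3n,&e\in T,\\ 0,&e\notin T.\end{cases}
\]
\end{proposition}

For the second inequality we use a stationary diffusion limit, also derived in the Appendix. Kang and Williams \cite{KW} established a diffusion approximation for unweighted MaxWeight.

\begin{proposition}\label{prop:limit}
For each $w>0$ there are a continuous stationary Markov process $q$ in $\cK_w$, a driftless Brownian motion $X$ with covariance $\Sigma$ independent of $q(0)$, and continuous nondecreasing processes $Y_v$ with $Y_v(0)=0$, such that $W=Bq$ and the prices $p$ satisfy
\begin{equation}\label{eq:rbm}
W_v(t)=W_v(0)+X_v(t)+\chi_v\big(Y_v(t)-t\big),\qquad p_v\,dY_v=0 .
\end{equation}
The pair $(q,Y)$ is a measurable nonanticipating function of $(q(0),X)$, and $Y$ is constant while $q$ is in the relative interior of $\cK_w$. Moreover,
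\[
\E Y_v(t)=t,\qquad \E\langle c,q(0)\rangle\le J(w;c)<\infty .
\]
\end{proposition}

Here $Y_v$ is the scaled unused service of port $v$. Summing \eqref{eq:rbm} over $v$ gives the balance equation
\begin{equation}\label{eq:balance}
\sum_{\text{inputs }i}Y_i(t)=\sum_{\text{outputs }j}Y_j(t).
\end{equation}
Let $M$ be the adjacency matrix of the complete bipartite graph. Under uniform Bernoulli traffic,
\begin{equation}\label{eq:Sigma}
\Sigma=\frac{n-1}{n^2}(nI-M),
\end{equation}
whose eigenvalues on $\cZ$ lie in $[\frac12,2]$.

\begin{lemma}\label{lem:small}
For every nonzero $f\in\cZ$ and $r>0$,
\[
\pr\big(|\langle f,W(0)\rangle|\le r\big)\le\frac{12\sqrt n\,r}{\|f\|},
\qquad
\E|\langle f,W(0)\rangle|\ge\frac{\|f\|}{24\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\one_{[-r,r]}$, so that $|\Psi'|\le r$. Apply the It\^o--Tanaka formula to $\Psi(\langle f,W\rangle)$ on $[0,1]$. Stationarity and $\E Y_v(1)=1$ give
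\[
\tfrac12 f^T\Sigma f\;\pr\big(|\langle f,W(0)\rangle|\le r\big)\le2r\|f\|_1\le 2r\sqrt{2n}\,\|f\| .
\]
This proves the first bound. Integrating the complementary probability over $r$ proves the second.
\end{proof}

Suppose from now on, for a contradiction, that
\begin{equation}\label{eq:hyp}
J(w;c)\le\kappa n^2/\ln n,
\end{equation}
where $\kappa\le1$ is an absolute constant chosen in Lemma \ref{lem:ramp}. Write $\bar q=\E q(0)$ and $\bar p=\E p(0)$. Then
\begin{equation}\label{eq:mean}
\sum_e\bar q_e\le\kappa n^2/\ln n,\qquad \E\|W(0)\|_1=2\sum_e\bar q_e\le n^2,\qquad \sum_{e\notin T}\bar q_e\le\delta/n .
\end{equation}
On $\cS_w$, each coordinate has the form $q_e=\langle f_e,Bq\rangle$ with $0\ne f_e\in\cZ$. Lemma \ref{lem:small} gives $\|f_e\|\le24\sqrt n\,\bar q_e$. Thus the bound on the means outside $T$ implies a deterministic bound:
\begin{equation}\label{eq:off}
\sum_{e\notin T}q_e\le\delta\|Bq\|_1\qquad\text{for every }q\in\cK_w .
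\end{equation}

Put $\phi_v=\chi_vp_v$. Let $e\in T$ have endpoints $u,v$, and let $H$ be the component of $T-e$ containing $v$. Since $e$ is the only tree edge in $\partial H$,
\begin{equation}\label{eq:ohm}
\phi_v-\phi_u=w_e\chi_vq_e,\qquad |\chi_vq_e-W(H)|\le\delta\|W\|_1 .
\end{equation}
Let $w[u,v]$ denote the sum of the weights on the tree path from $u$ to $v$. We first show that the weights must grow rapidly along almost every leg.

\begin{lemma}\label{lem:ramp}
If $\kappa$ is sufficiently small, then all legs but at most one satisfy
\begin{equation}\label{eq:good}
w[v_0,v_1]\le\delta\,w[v_0,v_L],\qquad w[v_L,u]\ge n^{-3}w[v_0,v_L]\quad\text{for every $u$ in the star.}
\end{equation}
\end{lemma}

\begin{proof}
Take distinct skeleton ports $u,v$. For each edge $e$ on the path between them, let $H_e$ be the component of $T-e$ containing $v$, and put $f=\sum_ew_e\one_{H_e}/w[u,v]$. The path extends within the skeleton to two different stars. The function $f$ equals $1$ on one of them and $0$ on the other. Its projection onto $\cZ$ therefore has squared norm at least $0.055n$. Sum \eqref{eq:ohm} along the path, and use Lemma \ref{lem:small} and \eqref{eq:mean}:
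\begin{equation}\label{eq:tube}
\bar p_u+\bar p_v\ge\E|\phi_v-\phi_u|\ge w[u,v]\Big(\frac{\sqrt{0.055}}{24}-\delta n^2\Big)\ge\frac{w[u,v]}{125}.
\end{equation}

Let $o$ minimize $\bar p$ over the skeleton, and consider a leg that does not contain $o$. For $l\ge1$, put $r_l=w[o,v_l]$. By \eqref{eq:tube}, $\bar p_{v_l}\ge r_l/250$. If $e_l$ joins $v_l$ to $v_{l+1}$, then $w_{e_l}\bar q_{e_l}\ge\bar p_{v_l}$, and hence
\[
r_{l+1}=r_l+w_{e_l}\ge r_l\Big(1+\frac1{250\,\bar q_{e_l}}\Big).
\]
The function $\ln(1+1/x)$ is convex and decreasing. Jensen's inequality and \eqref{eq:mean} give, for large $n$,
\[
\ln\frac{r_L}{r_1}\ge(L-1)\ln\Big(1+\frac{(L-1)\ln n}{250\,\kappa n^2}\Big)\ge\frac{(L-1)^2}{500\,\kappa n^2}\ln n .
\]
Since $L\ge n/101$, a small absolute $\kappa$ ensures that $r_L\ge(1+1/\delta)r_1$. Then
\[
w[v_0,v_L]\ge r_L-r_1\ge w[v_0,v_1]/\delta .
\]
Finally, if $e$ joins $v_L$ to a leaf, then $w_e\ge\bar p_{v_L}/\bar q_e\ge r_L/(250n^2)\ge n^{-3}w[v_0,v_L]$.
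\end{proof}

Call a leg \emph{good} if it satisfies \eqref{eq:good}. We work on the time interval $[0,n^2]$. Call a solution of \eqref{eq:rbm} \emph{regular} if
\[
\|W(0)\|_1+\|W(n^2)\|_1+\sup_{t\le n^2}\|X(t)\|_1\le n^{5/2}.
\]
The left side has mean at most $Cn^2$, so the stationary solution is regular with probability $1-o(1)$. By \eqref{eq:rbm}, a regular solution satisfies
\begin{equation}\label{eq:regular}
\sum_v|Y_v(n^2)-n^2|\le n^{5/2},\qquad \sum_vY_v(n^2)\le n^4,\qquad \sup_{t\le n^2}\|W(t)\|_1\le n^4 .
\end{equation}
For a leg $\cA$, let $y^{\cA}(t)$ be the sum of $Y_u(t)$ over its star. The next lemma shows that, for a good leg, this process is almost determined by the initial state and the noise on that leg. Its proof is a local version of Tanaka's energy comparison \cite{Tanaka}.

\begin{lemma}\label{lem:local}
Let $\cA$ be a good leg. Suppose that two regular solutions have the same initial state, and that their driving paths agree on the ports of $\cA$. Then their processes $y^{\cA}$ differ by at most $n^7\delta^{1/4}$ throughout $[0,n^2]$.
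\end{lemma}

\begin{proof}
Mark the second solution by a prime, and let $\Delta$ denote the first solution minus the second. For $v\in\cA$, we have $\Delta W_v=\chi_v\Delta Y_v$. Rescale the weights and prices so that $w[v_0,v_L]=1$. A price is at most $w_eq_e$ for each incident edge $e$. By \eqref{eq:off}, \eqref{eq:good} and \eqref{eq:regular}, both solutions therefore satisfy
\[
p_{v_0}\le\delta n^4,\qquad p_{v_L}\le n^4,\qquad \sum_{e\notin T}q_e\le\delta n^4 .
\]
For $v\in\cA$, let $e(v)$ be the edge from $v$ toward $v_0$. Let $H_v$ be the component of $T-e(v)$ containing $v$.

Call a leaf $u$ \emph{heavy} if $w_{e(u)}\ge\delta^{-1/2}$. At a point of increase of $Y_u$ we have $p_u=0$. If $u$ is heavy, then at such a point
\[
\Delta Y_u=|W_u|-|W_u'|\le|W_u|\le p_{v_L}/w_{e(u)}+\delta n^4\le2n^4\sqrt\delta .
\]
The continuous function $\Delta Y_u$ starts at zero and can increase only at such points. Together with the symmetric argument, this gives
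\begin{equation}\label{eq:heavy}
|\Delta W_u|=|\Delta Y_u|\le2n^4\sqrt\delta\qquad\text{at all times, for every heavy leaf }u .
\end{equation}

Let $\cA_0$ be $\cA$ without its heavy leaves. For $v\in\cA_0$, define
\[
I_v=\Delta W(H_v\cap\cA_0),\qquad \psi_v=\sum_{u\in\cA_0:\ v\in H_u}w_{e(u)}I_u .
\]
By \eqref{eq:ohm} and \eqref{eq:heavy}, the error $|\chi_v\Delta q_{e(v)}-I_v|$ is at most $2\delta n^4$ at a leaf of $\cA_0$. At a path port it is at most $2\delta n^4+2n^5\sqrt\delta$. The path weights sum to one, and the leaf weights in $\cA_0$ are below $\delta^{-1/2}$. Summing the first identity of \eqref{eq:ohm} from $v_0$ to $v$ yields
\[
|\psi_v-\Delta\phi_v|\le\delta n^4+(2\delta n^4+2n^5\sqrt\delta)+2n^4\sqrt\delta\le3n^5\sqrt\delta .
\]

The function $V=\frac12\sum_{v\in\cA_0}w_{e(v)}I_v^2$ is continuous, has bounded variation and starts at zero. It satisfies
\[
dV=\sum_{v\in\cA_0}\psi_v\chi_v\,d\Delta Y_v
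\le\sum_{v\in\cA_0}(p_v-p_v')(dY_v-dY_v')+3n^5\sqrt\delta\sum_v(dY_v+dY_v').
\]
The first sum on the right is nonpositive by \eqref{eq:rbm}. Hence $V\le6n^9\sqrt\delta$ by \eqref{eq:regular}. For a leaf $u\in\cA_0$, we have $|I_u|=|\Delta Y_u|$ and $w_{e(u)}\ge n^{-3}$, so $|\Delta Y_u|\le4n^6\delta^{1/4}$. By \eqref{eq:heavy}, this bound also holds for heavy leaves. Sum it over the at most $0.12n$ leaves.
\end{proof}

We must also rule out synchronization of the legs through their common initial state. Set $\tau=n^{-264}$.

\begin{lemma}\label{lem:timing}
There is an event $\cE$ of probability $1-o(1)$, determined by $W(0)$, on which
\[
\pr\big(Y(t+\tau)\ne Y(t)\mid W(0)\big)\le n^{11}\tau^{1/4}\qquad\text{for all }t\in[0,n^2].
\]
\end{lemma}

\begin{proof}
Let $F_x(t)$ be the displayed probability when $W(0)=x$. The distance from $x$ to the boundary of $B\cK_w$ in $\cZ$ is $d(x)=\min_e\langle f_e,x\rangle/\|f_e\|$. Lemma \ref{lem:small} and a union bound give
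\[
\pr\big(d(W(0))\le r\big)\le12n^{5/2}r .
\]
Until it reaches the boundary, $W(t)=W(0)+X(t)-t\chi$. Stationarity and the independence of $X$ and $W(0)$ therefore give
\[
\E F_{W(0)}(t)=\pr\big(Y(\tau)\ne0\big)\le12n^{5/2}\,\E\sup_{s\le\tau}\|X(s)-s\chi\|\le Cn^3\sqrt\tau .
\]
Let $\cE$ be the event that $x=W(0)$ satisfies
\[
d(x)\ge n^{-3},\qquad \int_0^{n^2+1}F_x(t)\,dt\le n^6\sqrt\tau .
\]
The preceding estimates and Markov's inequality show that $\pr(\cE)=1-o(1)$.

Fix such an $x$, and put $t_0=n^{-9}$. By the Gaussian maximal inequality, the probability of reaching the boundary by time $2t_0$ is at most $e^{-n}$. This proves the claim for $t\le t_0$.

For $0\le s\le t_0$, consider the Gaussian laws of $x+X(t)-t\chi$ at $t=t_0$ and at $t=t_0+s$. By \eqref{eq:Sigma}, their relative entropy is at most $3n(s/t_0)^2$. By Pinsker's inequality, the laws of $W(t_0)$ and $W(t_0+s)$ started from $x$ are within $n^{10}s+2e^{-n}$ in total variation. The Markov property now gives
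\[
F_x(t)\le F_x(t+s)+n^{10}s+2e^{-n}\qquad(t\ge t_0).
\]
Averaging over $s\in[0,\tau^{1/4}]$, we obtain $F_x(t)\le(n^6+n^{10})\tau^{1/4}+2e^{-n}\le n^{11}\tau^{1/4}$.
\end{proof}

The last ingredient is Nelson's hypercontractivity theorem \cite{Nelson}, \cite[Ch.~5]{Janson}, in the following form. Consider two jointly Gaussian centered families. Suppose that every linear functional of the first has correlation at most $\rho\le1$ with every linear functional of the second. If $F$ and $G$ are nonnegative measurable functions of the first and second families, respectively, then
\begin{equation}\label{eq:nelson}
\E[FG]\le\big(\E F^{1+\rho}\;\E G^{1+\rho}\big)^{1/(1+\rho)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first contradict \eqref{eq:hyp}. Divide $[0,n^2]$ into $n^2/\tau$ intervals of length $\tau$, and let $y_k^{\cA}$ be the increment of $y^{\cA}$ over the $k$th interval. Below, $\cA$ ranges over the good legs whose stars consist of inputs, and $\cB$ over the good legs whose stars consist of outputs. Define
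\[
\Theta=\sum_{\cA,\cB}\sum_k\min(y_k^{\cA},y_k^{\cB}).
\]

\emph{Balance makes $\Theta$ large.} The good input stars contain at least $0.77n$ ports. At most $0.21n$ outputs lie outside the good output stars. Let $z_k$ be the unused service of these outputs in the $k$th interval. By \eqref{eq:balance},
\[
\sum_{\cA}y_k^{\cA}-z_k\le\min\Big(\sum_{\cA}y_k^{\cA},\sum_{\cB}y_k^{\cB}\Big)\le\sum_{\cA,\cB}\min(y_k^{\cA},y_k^{\cB}).
\]
Sum over $k$ and use \eqref{eq:regular}. With probability $1-o(1)$,
\begin{equation}\label{eq:large}
\Theta\ge0.56n^3-n^{5/2}\ge n^3/2 .
\end{equation}

\emph{Insulation makes $\Theta$ small.} For each good leg, write $X$ as a linear function of its coordinates on that leg plus an independent Brownian residual. Replace the residual by a fresh independent copy, using different copies for different legs. Solve \eqref{eq:rbm} with this new noise and the original initial state. Each new solution has the same law as the original one, and its noise agrees with $X$ on its own leg.

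Let $\hat y_k^{\cA}$ be the increments for $\cA$ in the solution constructed for $\cA$, and define $\hat y_k^{\cB}$ likewise. With probability $1-o(1)$, all of these at most seventeen solutions are regular. Lemma \ref{lem:local} then gives, for every good leg of either type,
\begin{equation}\label{eq:replace}
\sum_k|y_k-\hat y_k|\le2(n^2/\tau)\,n^7\delta^{1/4}=2n^{-2},\qquad \hat y_k\le n^4 .
\end{equation}

Let $f$ and $g$ be vectors supported on $\cA$ and $\cB$, respectively. Each leg has at most $n/6$ ports, so
\[
|f^TMg|\le\|f\|_1\|g\|_1\le\tfrac n6\|f\|\|g\|,\qquad f^T(nI-M)f\ge\tfrac{5n}6\|f\|^2 ,
\]
and the second bound also holds for $g$. By \eqref{eq:Sigma}, $\langle f,X(t)\rangle$ and $\langle g,X(t)\rangle$ have correlation at most $1/5$. The Cauchy--Schwarz inequality extends this bound to Wiener integrals, and adjoining independent residuals preserves it.

Condition on $W(0)$, and apply \eqref{eq:nelson} with $\rho=1/5$, $F=\min(\hat y_k^{\cA},n^4)$ and $G=\one\{\hat y_k^{\cB}>0\}$. On $\cE$, Lemma \ref{lem:timing} gives
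\[
\E\big[\min(\hat y_k^{\cA},\hat y_k^{\cB},n^4)\mid W(0)\big]\le\Big(n^{4/5}\,\E[\hat y_k^{\cA}\mid W(0)]\;n^{11}\tau^{1/4}\Big)^{5/6}.
\]
Since $\E\hat y_k^{\cA}\le n\tau$, Jensen's inequality yields
\[
\E\Big[\one_{\cE}\sum_k\min(\hat y_k^{\cA},\hat y_k^{\cB},n^4)\Big]\le\frac{n^2}{\tau}\,n^{11}\tau^{25/24}=n^2 .
\]
There are at most $64$ pairs $(\cA,\cB)$. By Markov's inequality and \eqref{eq:replace}, $\Theta\le n^{5/2}$ with probability $1-o(1)$. This contradicts \eqref{eq:large}. Thus \eqref{eq:hyp} fails for every $w$, which proves the second inequality of the theorem.

For the third inequality, take an input leaf $i$ and an output leaf $j$. Let $\phi_v$ be the number of tree edges between $v$ and $j$. Then $\phi_i-\phi_j=2L+3$, and
\[
\sum_{(k,l)}(\phi_k-\phi_l)^2/c_{kl}\le(2n-1)+4n\delta\le2n .
\]
Optimizing over multiples of $\phi$ in \eqref{eq:res} gives $R_{ij}(c)\ge(2L+3)^2/(2n)\ge n/C$. There are at least $n^2/2$ such pairs, each with $\sigma_{ij}^2\ge1/(2n)$. Proposition \ref{prop:formula} now gives $J(c;c)\ge n^3/C$.
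\end{proof}

\begin{remark}
We have not optimized the exponent in \eqref{eq:costs}. Some polynomial spread of the costs is necessary for a polynomial gap, since by \cite{MS} unweighted MaxWeight loses at most a factor $2\max_ec_e/\min_ec_e$.
\end{remark}

\begin{remark}
The same example gives a gap for quadratic costs. Put $c_e'=1$ on $T$ and $c_e'=nc_e^2$ elsewhere. By the Cauchy--Schwarz inequality, $\sum_ec_e'Q_e^2\ge\langle c,Q\rangle^2/(3n)$. Hence, for every $w$, the lower limit of $\epsilon^2\E\sum_ec_e'(\oQ_e^{\,w})^2$ is at least $n^3/(C\log^2n)$. The policies of Proposition \ref{prop:tree} achieve $Cn\log^6n$.
\end{remark}

\section{Conclusions}

For saturated $n\times n$ IQSs with linear costs, we determined the worst-case heavy-traffic loss of MaxWeight with load-independent weights, up to logarithmic factors. The loss is $n^2$ when the costs are used as weights and $n$ for the best weights. For metric costs, suitable weights lose only $O(\log^2n)$. Our lower bound does not cover weights that vary with the load, or rules that apply nonlinear functions to the QLs. We do not know whether such rules can be within a polylogarithmic factor of optimal for all costs.

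\appendix

\subsection{Proof of Proposition \ref{prop:limit}}

We use Tanaka's theorem on normal reflection \cite[Thm.~2.1]{Tanaka}, for the closed convex cone $\cK_w$, which has nonempty interior in $(\cS_w,\langle\cdot,\cdot\rangle_w)$. For every continuous path $z$ in $\cS_w$ with $z(0)\in\cK_w$, there is a unique continuous pair $(q,k)$ with the following properties. The path $q=z+k$ lies in $\cK_w$. The path $k$ starts at zero and has locally bounded variation. Finally,
\begin{equation}\label{eq:normal}
\langle q-y,dk\rangle_w\le0\qquad\text{for every continuous path $y$ in }\cK_w .
\end{equation}
The solution is nonanticipating, and it is continuous in $z$ for locally uniform convergence. The path $k$ is constant while $q$ is in the interior.

Run the switch in stationarity. Define $\hat Q(t)=\epsilon Q(t/\epsilon^2)$ and $\hat U(t)=\epsilon\sum_{u<t/\epsilon^2}U(u)$ at multiples of $\epsilon^2$, and interpolate linearly. Let $\hat q$ be the $w$-projection of $\hat Q$ onto $\cK_w$. Put $\hat k=\Pi\hat U$ and $\hat z=\hat q-\hat k$.

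A bounded time interval contains $O(\epsilon^{-2})$ slots. The third moment in Proposition \ref{prop:ssc} and a union bound therefore show that $\hat Q-\hat q\to0$ locally uniformly in probability. Proposition \ref{prop:formula} shows that $\hat Q(0)$ has bounded mean. Choose a sequence $\epsilon\downarrow0$ that attains $J(w;c)$ and along which $\hat Q(0)\Rightarrow q(0)$. Since $\Pi S=\Pi\nu$, the functional central limit theorem gives
\[
\hat z(t)\Rightarrow z(t)=q(0)+\Pi G(t)-t\,\Pi\nu ,
\]
where $G$ is a Brownian motion with covariance $\mathrm{diag}(\sigma^2)$, independent of $q(0)$.

Let $(q',k')$ be the reflection of $\hat z$. Using \eqref{eq:normal} and $q'\ge0$,
\[
\tfrac12\|\hat q(t)-q'(t)\|_w^2=\int_0^t\langle\hat q-q',d\hat k-dk'\rangle_w\le\int_0^t\langle\hat q,d\hat U\rangle_w .
\]
While $\hat U_e$ increases, we have $\hat Q_e\le\epsilon$. Also $\E\sum_e\hat U_e(t)=nt$. Thus the right side tends to zero locally uniformly in probability. By continuity of the reflection map, $(\hat q,\hat k)\Rightarrow(q,k)$, the reflection of $z$.

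The process $q$ is Markov by uniqueness, and it inherits stationarity from the switch. Set $X=BG$ and $Y_v=\chi_v(Bk)_v$. Since $B\Pi=B$, the process $Y_v$ is the limit of the nondecreasing processes $\sum_{e\ni v}\hat U_e$, and the first identity of \eqref{eq:rbm} holds. Taking $y=0$ in \eqref{eq:normal} gives $\sum_vp_v\,dY_v=\langle q,dk\rangle_w\le0$, which proves the second identity. Fatou's lemma gives $\E\langle c,q(0)\rangle\le J(w;c)$. Taking expectations in \eqref{eq:rbm} gives $\E Y_v(t)=t$. \qed

\subsection{Proof of Proposition \ref{prop:tree}}

We construct a signed virtual backlog supported on $T$ and make the switch track it. Emulating a virtual system is a known approach to switch scheduling; see \cite{SWZ}. In this proof, $\epsilon$ is small for the given $n$. Constants in $O(\cdot)$ may depend on $n$, but $C$ remains absolute. We use the norm $\|Z\|_\psi=\inf\{a>0:\E e^{|Z|/a}\le2\}$.

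\emph{The virtual backlog.} Root $T$ and list the ports in depth-first order. The subtree $H_e$ below an edge $e\in T$ is then an interval of the list. Bisect the list repeatedly, as evenly as possible, using at most $\ell=\lceil\log_2 2n\rceil$ levels. For an interval $P$ with halves $G,G'$, put
\[
b_P=\one_G/|G|-\one_{G'}/|G'| .
\]
These vectors form an orthogonal basis of $\cZ$. They satisfy $\|b_P\|^2\ge4/|P|$ and $\|b_P\|_\infty\le3/|P|$.

Write $B(A(t)-\lambda)=\sum_P\zeta_P(t)b_P$. The covariance of the left side is at most $2I$, so $\operatorname{Var}\zeta_P(t)\le|P|/2$. With $\theta=\epsilon/(6\ell)$, define
\[
\xi_P(0)=0,\qquad \xi_P(t+1)=\xi_P(t)+\zeta_P(t)-\theta|P|\sgn\xi_P(t).
\]
Let $V(t)=\cosh(\theta\xi_P(t))$. A Taylor expansion and the inequality $|\sinh|\ge\cosh-1$ give
\[
\E[V(t+1)-V(t)\mid\text{past}]\le\theta^2|P|\Big(1-\tfrac34V(t)\Big)+O(\epsilon^3)V(t)\le\theta^2|P|\Big(1-\tfrac12V(t)\Big).
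\]
Hence $\E V(t)\le2$ for all $t$, and $\|\xi_P(t)\|_\psi\le C\ell/\epsilon$.

Let $F(t)$ be the unique vector supported on $T$ with $BF(t)=\sum_P\xi_P(t)b_P$. For $e\in T$, we have $F_e=\pm\sum_P\xi_P\,b_P(H_e)$. Since $H_e$ is an interval, at most two coefficients per level are nonzero, and each has modulus at most one. Thus
\begin{equation}\label{eq:F}
\|F_e(t)\|_\psi\le C\ell^2/\epsilon .
\end{equation}

\emph{The schedule.} Put $r(t)=A(t)-F(t+1)+F(t)$. Then
\[
Br(t)=(1-\epsilon)\chi+\theta\sum_P|P|\sgn(\xi_P(t))\,b_P .
\]
Every coordinate of the last term has modulus at most $3\ell\theta=\epsilon/2$. Hence $\sum_{e\ni v}r_e(t)=1-\epsilon a_v(t)$, where $a_v(t)\in[\frac12,\frac32]$ is known before slot $t$. The sums of $a_v(t)$ over the inputs and over the outputs have a common value $\bar a(t)$. Set
\[
g_{ij}(t)=\epsilon\,a_i(t)a_j(t)/\bar a(t)\ge\epsilon/(6n).
\]
All row and column sums of $r(t)+g(t)$ equal one. Starting from $D(0)=0$, the policy is
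\[
S(t)\in\arg\max_{s\in\cP}\langle D(t),s\rangle,\qquad D(t+1)=D(t)+r(t)+g(t)-S(t).
\]

The process $D$ remains in $\ker B$ and has bounded increments. For $D\ne0$, the matrix $\nu+D/(n\|D\|)$ is doubly stochastic, so $\langle D,S-\nu\rangle\ge\|D\|/n$. The conditional mean of $r(t)+g(t)$ is $\nu+O(\epsilon)$. Therefore
\[
\E\big[\|D(t+1)\|^2-\|D(t)\|^2\mid\text{past}\big]\le-\|D(t)\|/n+O(1).
\]
It follows that $\|D\|$ has drift at most $-1/(4n)$ above a level independent of $\epsilon$. A process with this drift and bounded increments has a uniformly bounded exponential moment \cite{Hajek}. Thus $\|D_e(t)\|_\psi=O(1)$, uniformly in $t$ and $\epsilon$.

\emph{The real queues.} We have $A(t)-S(t)=(F+D)(t+1)-(F+D)(t)-g(t)$. Lindley's formula gives
\begin{equation}\label{eq:lindley}
Q_e(t)\le|F_e(t)|+|D_e(t)|+\max_{u\le t}\Big(|F_e(u)|-\frac{\epsilon(t-u)}{12n}\Big)+\max_{u\le t}\Big(|D_e(u)|-\frac{\epsilon(t-u)}{12n}\Big).
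\end{equation}
Suppose that $Z_k\ge0$ and $\|Z_k\|_\psi\le a$, and let $Z=\sup_{k\ge0}(Z_k-bk)$ with $b>0$. Then $\E e^{Z/a}\le2\sum_ke^{-bk/a}\le2(1+a/b)$, so
\begin{equation}\label{eq:max}
(\E Z^2)^{1/2}\le Ca\ln(2+a/b).
\end{equation}
The terms of \eqref{eq:lindley} involving $D$ therefore have $L^2$ norm $O(\log(1/\epsilon))$. This proves the claim for $e\notin T$, where $F_e=0$.

For $e\in T$, an increment of $F_e$ is the sum of two parts. One is $\pm(B(A(t)-\lambda))(H_e)$, which is bounded, centered, independent over time and of variance at most $n$. The other has modulus at most $\epsilon n$. Divide the slots, backward from $t$, into blocks of length $\lceil1/(n\epsilon^2)\rceil$. By Bernstein's maximal inequality, the oscillation of $F_e$ within a block has $\psi$-norm at most $C/\epsilon$. By \eqref{eq:F}, the maximum of $|F_e|$ on a block has $\psi$-norm at most $C\ell^2/\epsilon$.

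Apply \eqref{eq:max} to these block maxima, with $a=C\ell^2/\epsilon$ and $b=1/(12n^2\epsilon)$. The terms of \eqref{eq:lindley} involving $F$ then have $L^2$ norm at most $C\ell^3/\epsilon$, as required. \qed

\begin{thebibliography}{99}

\bibitem{AN} I.~Abraham, O.~Neiman. Using petal-decompositions to build a low stretch spanning tree. \emph{SIAM J.\ Comput.}, 48(2), 2019.

\bibitem{AKPW} N.~Alon, R.~M. Karp, D.~Peleg, D.~West. A graph-theoretic game and its application to the $k$-server problem. \emph{SIAM J.\ Comput.}, 24(1), 1995.

\bibitem{AW} T.~Ameen, W.~Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521, 2026.

\bibitem{DaiLin} J.~G. Dai, W.~Lin. Asymptotic optimality of maximum pressure policies in stochastic processing networks. \emph{Ann.\ Appl.\ Probab.}, 18(6), 2008.

\bibitem{ES} A.~Eryilmaz, R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Syst.}, 72, 2012.

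\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J.\ Comput.\ Syst.\ Sci.}, 69(3), 2004.

\bibitem{GBS} A.~Ghosh, S.~Boyd, A.~Saberi. Minimizing effective resistance of a graph. \emph{SIAM Rev.}, 50(1), 2008.

\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv.\ Appl.\ Probab.}, 14(3), 1982.

\bibitem{HM} D.~Hurtado-Lange, S.~T. Maguluri. Heavy-traffic analysis of queueing systems with no complete resource pooling. \emph{Math.\ Oper.\ Res.}, 47(4), 2022. arXiv:1904.10096.

\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KW} W.~N. Kang, R.~J. Williams. Diffusion approximation for an input-queued switch operating under a maximum weight matching policy. \emph{Stoch.\ Syst.}, 2(2), 2012.

\bibitem{Kleinberg} J.~Kleinberg. Small-world phenomena and the dynamics of information. \emph{Proc.\ NIPS}, 2001.

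\bibitem{LTX} Y.~Liu, V.~Y.~F. Tan, Y.~Xu. Finite-time minimax bounds and an optimal Lyapunov policy in queueing control. arXiv:2506.18278, 2025.

\bibitem{LMSS} Y.~Lu, S.~T. Maguluri, M.~S. Squillante, T.~Suk. On heavy-traffic optimal scaling of $c$-weighted MaxWeight scheduling in input-queued switches. arXiv:1907.02115, 2019.

\bibitem{LMSSW} Y.~Lu, S.~T. Maguluri, M.~S. Squillante, T.~Suk, X.~Wu. Optimal weighted-delay scheduling in $2\times2$ input-queued switches. arXiv:1704.02302.

\bibitem{MS} S.~T. Maguluri, R.~Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. \emph{Stoch.\ Syst.}, 6(1), 2016.

\bibitem{MAW} N.~McKeown, V.~Anantharam, J.~Walrand. Achieving 100\% throughput in an input-queued switch. \emph{Proc.\ INFOCOM}, 1996.

\bibitem{Nelson} E.~Nelson. The free Markoff field. \emph{J.\ Funct.\ Anal.}, 12, 1973.

\bibitem{SWZ} D.~Shah, N.~S. Walton, Y.~Zhong. Optimal queue-size scaling in switched networks. \emph{Ann.\ Appl.\ Probab.}, 24(6), 2014.

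\bibitem{Stolyar} A.~L. Stolyar. MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic. \emph{Ann.\ Appl.\ Probab.}, 14(1), 2004.

\bibitem{Tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math.\ J.}, 9, 1979.

\bibitem{TE} L.~Tassiulas, A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans.\ Automat.\ Control}, 37(12), 1992.

\end{thebibliography}

\end{document}
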